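# Native Spaces, Projections and Restrictions over Hyperspheres

Claude

*Autonomous unpublished manuscript*

**Abstract.** Isotropic kernels on $\mathbb S^d$ are commonly obtained by projecting a kernel from the Hilbert sphere, or by restricting a radial kernel from a Euclidean space. We ask whether the first route produces native spaces that the second cannot, and we find two sharp thresholds. Let $\lambda_m>0$ be the spherical Fourier coefficients of a Hilbert sphere kernel $f(\cos\theta)$ whose native space is closed under multiplication by polynomials. If
$$\liminf_{m\to\infty}\lambda_m^{1/m}>q_*=4^{1/\sqrt3}\,(2-\sqrt3)=0.5965\ldots,$$
then an explicit Euclidean kernel has the same native space on $\mathbb S^d$. In every dimension this can fail when the lower limit equals $q_*$. For radial kernels that are positive definite in all Euclidean spaces, the threshold is instead $\lambda_m\ge\exp(-Cm^{2/3})$. This is exactly the condition under which $f(\cos\theta)$ and $f(e^{-r^2/2})$ share a native space, and we describe all the spaces that occur in this range. No regularity of the Schoenberg sequence is assumed.

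## 1 Introduction

This paper compares the function spaces delivered by two constructions of kernels on the hypersphere $\mathbb S^d\subset\mathbb R^{d+1}$. Hubbert, Porcu, Oates and Girolami (2022) develop them side by side. One starts from a kernel on the Hilbert sphere and applies a projection operator to its Schoenberg sequence. The other evaluates a Euclidean radial kernel at the chordal distance. They apply the first to the $\mathcal F$-family and the second to the Matérn and generalised Wendland families, and obtain Sobolev spaces in all three cases.

Is this agreement a feature of the examples, or is every native space that comes from the Hilbert sphere also the native space of a Euclidean restriction? We have not found this question in the literature.

### 1.1 Motivation: Intrinsic Kernels, Chordal Kernels and Discrepancies

Direct constructions on the sphere are often preferred to chordal ones; see Gneiting (2013). For kernel cubature, however, two kernels with the same native space have worst case errors within a fixed factor of each other, for all nodes and weights. An intrinsic kernel can offer a new rate of convergence only if it reproduces a new space.

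The known coincidences concern polynomial decay. Euclidean Sobolev kernels restrict to spherical Sobolev kernels (Narcowich and Ward, 2002; Narcowich, Sun and Ward, 2007). ReLU neural tangent kernels, which are Hilbert sphere kernels, share the native space of the Laplace kernel (Geifman et al., 2020; Chen and Xu, 2021; Bietti and Bach, 2021). The last of these papers treats general kernels with suitable expansions at $\cos\theta=\pm1$. Holzmüller and Schölpple (2026) use it to match a large class of neural kernels with Matérn kernels.

For faster decay, Azevedo and Menegatto (2014), Scetbon and Harchaoui (2021) and Murray et al. (2023) estimate the Fourier coefficients under prescribed decay of the Schoenberg sequence. Our results apply to arbitrary Schoenberg sequences, reach into the exponential range, and locate the point where the coincidence ends. The separate question of whether positive definiteness survives the substitution of geodesic for Euclidean distance is studied by Ge (2026) and Huang and Zhang (2026).

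### 1.2 Contribution

**Radial Kernels in Finite Dimensions.** We construct a linear map from Hilbert sphere kernels to radial kernels on $\mathbb R^D$, for any $D\ge d+1$. Under a parity condition, it preserves the native space whenever $\liminf\lambda_m^{1/m}>q_*$. The constant $q_*$ is optimal for every $d$ and $D$, and the parity condition is necessary when $D\ge d+3$.

**Gaussian Mixtures.** We determine exactly when the substitution $\cos\theta\mapsto e^{-r^2/2}$ preserves the native space. The resulting threshold $\exp(-Cm^{2/3})$ cannot be improved by using other Gaussian mixtures.

**The Common Native Spaces.** Above this second threshold, both routes produce exactly the spaces whose coefficients are, up to constants, log-convex functions of $m^2$.

Section 2 collects background and Section 3 introduces the conditions we place on native spaces. Section 4 states the main results, Section 5 applies them to parametric families, and Section 6 is a short discussion. The longer proofs are in the Appendix.

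## 2 Background

Fix $d\ge1$ and put $\kappa=(d-1)/2$. For two points of $\mathbb S^d$ at geodesic distance $\theta$, we write $x=\cos\theta$ for their inner product and $r=\sqrt{2-2x}$ for their chordal distance. Kernels are not normalised, so all classes below are convex cones.

The letters $c,C$ denote positive constants. They may depend on the dimensions, the kernels and any parameters that have been fixed, but not on the running variables. We write $A\asymp B$ if $cB\le A\le CB$.

By Schoenberg (1942), the class $\Psi_\infty$ of continuous isotropic kernels on the Hilbert sphere consists of the functions
$$\psi(\theta)=f(\cos\theta),\qquad f(x)=\sum_{n\ge0}b_nx^n,\qquad b_n\ge0,\quad\sum_n b_n<\infty.\tag{1}$$
Let $\Phi_D$ be the class of continuous radial positive definite functions on $\mathbb R^D$, and let $\Phi_\infty=\bigcap_D\Phi_D$. By Schoenberg (1938), their members are, respectively,
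$$\phi(r)=\int\Omega_D(tr)\,d\mu(t)\qquad\text{and}\qquad\phi(r)=\int e^{-tr^2/2}\,d\mu(t).\tag{2}$$
Here $\mu$ is a finite positive measure on $[0,\infty)$, and $\Omega_D(s)$ is the mean of $\cos(s\omega_1)$ over unit vectors $\omega\in\mathbb R^D$.

### 2.1 Harmonic Analysis on Spheres

Let $P_m$ be the Gegenbauer polynomial of index $\kappa$ with $P_m(1)=1$; for $d=1$ it is the Chebyshev polynomial. Let $N_{m,d}\asymp(1+m)^{d-1}$ be the dimension of the space of spherical harmonics of degree $m$. The spherical Fourier coefficients of a function $F$ of $x$ are defined by the expansion
$$F(x)\sim\sum_{m\ge0}\lambda_m(F)\,N_{m,d}\,P_m(x).$$
We use the same notation for functions of $\theta$ or $r$. Thus $N_{m,d}\lambda_m(\psi)$ is the $d$-Schoenberg coefficient $b_{m,d}$.

Let $M(m,n)$ and $M_+(m,n)$ be the coefficients of $x^n$ and $x_+^n$. Rodrigues' formula and the beta integral give (compare Bach, 2017)
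$$M_+(m,n)=\frac{\Gamma(\kappa+1)\,n!}{2^{n+1}\,\Gamma\!\left(\frac{n-m}2+1\right)\Gamma\!\left(\frac{n+m}2+\kappa+1\right)},\qquad0\le m\le n.\tag{3}$$
We have $M(m,n)=2M_+(m,n)$ if $n-m$ is even and nonnegative, and $M(m,n)=0$ otherwise. In particular $M(m+2,n)\le M(m,n)$. The projection operator of Hubbert et al. (2022), which rests on an identity of Bingham (1973), takes the form
$$\lambda_m(\psi)=\sum_nb_nM(m,n).\tag{4}$$

Let $G(m,t)$ and $E_D(m,t)$ be the coefficients of $e^{-tr^2/2}$ and $\Omega_D(tr)$, and put $E=E_{d+1}$. Gegenbauer's expansions (Watson, 1944, §§11.4–11.5) give
$$G(m,t)=\Gamma(\kappa+1)\Big(\frac2t\Big)^{\kappa}e^{-t}I_{m+\kappa}(t),\qquad E(m,t)=\Gamma(\kappa+1)^2\Big(\frac2t\Big)^{2\kappa}J_{m+\kappa}(t)^2.\tag{5}$$
The second identity underlies the restriction formula of Narcowich and Ward (2002). For $D\ge d+1$,
$$E_D(m,t)=\int_0^1E(m,t\rho)\,d\pi_D(\rho),\tag{6}$$
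where $\pi_D$ is the law of the length of the projection onto $\mathbb R^{d+1}$ of a uniform unit vector in $\mathbb R^D$.

### 2.2 Special Functions

For $\nu\ge0$ we have $|J_\nu|\le1$ on $[0,\infty)$. The first positive zero $j_\nu$ of $J_\nu$ increases with $\nu$, exceeds $\nu$, and satisfies $j_\nu-\nu\to\infty$. We also use the recurrence and Lommel's integral,
$$J_{\nu-1}(t)+J_{\nu+1}(t)=\frac{2\nu}tJ_\nu(t),\qquad\int_0^tsJ_\nu(s)^2ds=\frac{t^2}2\big(J_\nu(t)^2-J_{\nu-1}(t)J_{\nu+1}(t)\big).\tag{7}$$
All these facts are in Watson (1944). The bounds of Amos (1974) state that
$$\operatorname{arsinh}\frac\nu t\le\log\frac{I_\nu(t)}{I_{\nu+1}(t)}\le\operatorname{arsinh}\frac{\nu+1}t,\qquad\nu\ge0,\ t>0.\tag{8}$$

For $0\le u\le1$ put $H(u)=\int_0^u\operatorname{artanh}s\,ds$. Its power series and the value $H(1)=\log2$ show that
$$\frac{u^2}2+\frac{u^4}{12}\le H(u)\le u^2.\tag{9}$$
For $n\ge1$ and real $m\in[0,n]$, define
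$$R_n(m)=e^{-nH(m/n)}=\inf_{a\ge0}\,(\cosh a)^ne^{-ma}.\tag{10}$$
When $m<n$, the infimum is attained at $\tanh a=m/n$. The function $Q(u)=e^{-H(u)/u}$ decreases strictly from $1$ to $1/2$ on $(0,1]$. The constant in our main result is
$$q_*=Q(\sqrt3/2)=4^{1/\sqrt3}(2-\sqrt3).$$

## 3 Native Spaces on Spheres

The native space of a kernel $\psi$ with coefficients $\lambda_m$ is
$$N_\psi=\Big\{\sum_{m:\,\lambda_m>0}Y_m\ :\ \sum_{m:\,\lambda_m>0}\frac{\|Y_m\|_{L_2}^2}{\lambda_m}<\infty\Big\},$$
where $Y_m$ is a spherical harmonic of degree $m$. For a radial kernel $\phi$, we write $N_\phi$ for the native space of its restriction to $\mathbb S^d$.

By the closed graph theorem, $N_\psi=N_\phi$ if and only if $\lambda_m(\psi)\asymp\lambda_m(\phi)$, and the norms are then equivalent. The Sobolev space $W_2^\beta(\mathbb S^d)$ corresponds to $\lambda_m\asymp(1+m)^{-2\beta}$.

**Definition 3.1.** A sequence of positive numbers $\lambda_m$ is *balanced* if $\lambda_{m+1}\asymp\lambda_m$. It is *moderate* if $\lambda_m\ge\exp(-Cm^{2/3})$ for some $C$ and all $m\ge1$. A kernel is balanced, or moderate, if its coefficients on $\mathbb S^d$ are.

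By (4), the even and odd parts of a Hilbert sphere kernel can be chosen independently. Balance ties them together, and it has a direct meaning for the native space.

**Lemma 3.2.** *Suppose that all $\lambda_m(\psi)$ are positive. Then $\psi$ is balanced if and only if $N_\psi$ is closed under multiplication by polynomials.*

*Proof.* If $Y$ has degree $m$, then $\xi_iY=Y_i^++Y_i^-$ with $Y_i^\pm$ of degree $m\pm1$. Hence balance makes multiplication by each coordinate $\xi_i$ bounded on $N_\psi$.

Conversely, let $m\ge1$ and view $Y$ as a homogeneous harmonic polynomial. Then $Y_i^-=\partial_iY/(2m+d-1)$, which gives
$$\sum_i\|Y_i^-\|_{L_2}^2=\frac m{2m+d-1}\|Y\|_{L_2}^2,\qquad\sum_i\|Y_i^+\|_{L_2}^2=\frac{m+d-1}{2m+d-1}\|Y\|_{L_2}^2.$$
Both fractions are at least $1/(d+1)$. If the coordinates multiply $N_\psi$ into itself, they do so boundedly, so both ratios $\lambda_m/\lambda_{m\pm1}$ are bounded. ∎

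## 4 Comparing Projections and Restrictions

### 4.1 From $\Psi_\infty$ to $\Phi_D$

Fix a finite $D\ge d+1$. On the sphere, $x_+^n$ equals the Bochner–Riesz function $(1-r^2/2)_+^n$. Its Fourier transform is classical (Stein and Weiss, 1971, Chapter IV, Theorem 4.15), and for $n>D/2$ inversion gives
$$\Big(1-\frac{r^2}2\Big)_+^n=\int_0^\infty\Omega_D\Big(\frac{sr}{\sqrt2}\Big)g_n(s)\,ds,\qquad g_n(s)=\frac{n!}{\Gamma(D/2)}\Big(\frac s2\Big)^{D/2-n-1}J_{n+D/2}(s).\tag{11}$$
The density $g_n$ changes sign, but it is positive on $(0,n]$. We keep only that part.

> **The Truncation Operator.** Put $\phi_0=1$, and $\phi_n(r)=\int_0^n\Omega_D(sr/\sqrt2)\,g_n(s)\,ds$ for $n\ge1$. For $\psi$ as in (1), define
> $$\mathcal T_D\psi=\sum_{n\ge0}b_n\phi_n.$$

Stirling's formula and $|J_\nu|\le1$ give
$$|g_n(s)|\le Cn^{(D-1)/2}(2/e)^n(s/n)^{D/2-n-1},\qquad s\ge n.\tag{12}$$
By (11) and (12), $\phi_n(0)\to1$. Thus the series converges uniformly and $\mathcal T_D\psi\in\Phi_D$.

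**Theorem 4.1.** *Let $d\ge1$, and for $\psi\in\Psi_\infty$ consider the condition*
$$\liminf_{m\to\infty}\lambda_m(\psi)^{1/m}>q_*.\tag{13}$$

1. *If $\psi$ is balanced and satisfies (13), then $N_{\mathcal T_D\psi}=N_\psi$ for every finite $D\ge d+1$.*
2. *If $\psi$ satisfies (13) and $N_\psi=N_\phi$ for some $\phi\in\Phi_{d+3}$, then $\psi$ is balanced.*
3. *There is a balanced $\psi\in\Psi_\infty$ with $\liminf\lambda_m(\psi)^{1/m}=q_*$ such that $N_\psi\ne N_\phi$ for every $\phi\in\Phi_{d+1}$.*

*Proof.* See Appendix B. ∎

The following informal account explains the constant. Near degree $m=un$, the coefficients of $x^n$ decay at the same exponential rate as those of $\Omega_{d+1}(tr)$ with $t=n\tau(u)$, where
$$\tau(u)=\frac{u}{\cosh\left(\frac12\operatorname{artanh}u\right)}.\tag{14}$$
In a positive mixture, higher degrees are governed by higher frequencies $t$. But $\tau$ increases only up to $u=\sqrt3/2$, and at that point the coefficients of $x^n$ have fallen to about $q_*^m$.

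> **Remark.** The space in Statement 3 is not reproduced by the restriction of any continuous translation invariant kernel $k$ on $\mathbb R^{d+1}$, radial or not. Otherwise $k-c\psi$ and $C\psi-k$ would be positive definite on $\mathbb S^d$ (Aronszajn, 1950). Averaging $k$ over rotations preserves both properties and yields a member of $\Phi_{d+1}$.

### 4.2 From $\Psi_\infty$ to $\Phi_\infty$

Since $x=1-r^2/2$, there is a simpler candidate, which does not depend on any dimension.

> **The Gaussian Substitution.** For $\psi$ as in (1), define
> $$(\mathcal G\psi)(r)=f(e^{-r^2/2})=\sum_{n\ge0}b_ne^{-nr^2/2}\in\Phi_\infty.$$

**Theorem 4.2.** *Let $d\ge1$.*

1. *For nonconstant $\psi\in\Psi_\infty$, we have $N_{\mathcal G\psi}=N_\psi$ if and only if $\psi$ is balanced and moderate.*
2. *Let $\omega_m\to\infty$, however slowly. There is a balanced $\psi\in\Psi_\infty$ with $\lambda_m(\psi)\ge\exp(-\omega_mm^{2/3})$ for all large $m$, such that $N_\psi\ne N_\phi$ for every $\phi\in\Phi_\infty$.*

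*Proof.* See Appendix C. ∎

Taking $\omega_m=\log(m+2)$ and applying Theorem 4.1, we obtain a native space that arises from $\Phi_D$ for every finite $D$, but not from $\Phi_\infty$.

In the moderate range, the spaces shared by the two routes can be listed completely.

**Theorem 4.3.** *Let $(\lambda_m)$ be moderate, with $\sum_mN_{m,d}\lambda_m<\infty$. The following are equivalent.*

1. *$\lambda_m\asymp\lambda_m(\psi)$ for some balanced $\psi\in\Psi_\infty$.*
2. *$\lambda_m\asymp\lambda_m(\phi)$ for some $\phi\in\Phi_\infty$.*
3. *$\lambda_m\asymp e^{-h(m^2)}$ for some continuous concave function $h$ on $[0,\infty)$.*

*Proof.* See Appendix C. ∎

## 5 Parameterised Families and Their Euclidean Counterparts

### 5.1 The $\mathcal F$-Class and Other Sobolev Kernels

Sobolev kernels are balanced and moderate, so both $\mathcal T_D$ and $\mathcal G$ preserve their native spaces. The estimates behind Theorem 4.2 also identify them directly from the Schoenberg sequence.

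**Proposition 5.1.** *Let $\psi\in\Psi_\infty$ and $\nu>0$. Then $N_\psi=W_2^{\nu+d/2}(\mathbb S^d)$ if and only if $\sum_{j\ge0}b_{n+2j}\asymp n^{-\nu}$ for $n\ge1$. In particular, this holds in every dimension if it holds in one.*

*Proof.* See Appendix D. ∎

The $\mathcal F$-family of Alegría et al. (2021) has $f(x)$ proportional to ${}_2F_1(\tau,\alpha;\alpha+\nu+\tau;x)$, so $b_n\asymp(1+n)^{-1-\nu}$. We recover the Sobolev order found by Hubbert et al. (2022), and see that ${}_2F_1(\tau,\alpha;\alpha+\nu+\tau;e^{-r^2/2})$ has the same native space on every sphere. The criterion applies equally to lacunary kernels such as $f(x)=(1+x)\sum_{k\ge1}2^{-k\nu}x^{2^k}$.

### 5.2 The Stretched Exponential Class

**Proposition 5.2.** *Let $0<\gamma<1$ and $b_n=\exp(-n^\gamma)$.*

1. *The kernel $\psi$ is balanced, and $-\log\lambda_m(\psi)\asymp m^{2\gamma/(1+\gamma)}$ for large $m$.*
2. *$N_{\mathcal T_D\psi}=N_\psi$ for every finite $D\ge d+1$.*
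3. *$N_{\mathcal G\psi}=N_\psi$ if and only if $\gamma\le1/2$.*

*Proof.* See Appendix D. ∎

## 6 Discussion

A balanced Hilbert sphere kernel satisfying (13) has the same kernel discrepancy, up to constant factors, as an explicit chordal kernel. Within this range, a preference for the intrinsic kernel must therefore rest on constants, computational cost or modelling considerations.

The two thresholds describe what a lower bound on the coefficients can guarantee. Individual kernels may decay faster and still belong to both classes, as the Gaussian does. We have proved that balance is necessary only for $D\ge d+3$, and leave the cases $D=d+1$ and $D=d+2$ open. It would also be of interest to know when the two routes give equivalent Gaussian measures, which requires more than equality of native spaces.

## Appendix A. Preliminary Estimates

**Lemma A.1.**

*(a) For $m\le n$ and $n\ge1$ we have $M(m,n)\le R_n(m)$. Consequently $M(m,n)\le Q(u)^m$ whenever $0<u\le1$ and $m\ge un$. For all $a,t\ge0$,*
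$$G(m,t)\le e^{t(\cosh a-1)-ma},\qquad E_D(m,t)\le e^{2t\sinh(a/2)-ma}.$$

*(b) Fix $u<1$. For $n\ge1$ and $0\le m\le un$,*
$$M_+(m,n)\asymp M(m,n)+M(m+1,n)\asymp M(m,n)+M(m,n+1)\asymp n^{-d/2}R_n(m).$$

*Proof.* Let $F$ be an entire function of $x$ with nonnegative coefficients $\lambda_m(F)$. Its Gegenbauer series converges throughout $\mathbb C$ (Szegő, 1975, Theorem 9.1.1). For $d\ge2$,
$$N_{m,d}P_m(\cosh a)=\frac{m+\kappa}\kappa\sum_{k=0}^m\frac{(\kappa)_k(\kappa)_{m-k}}{k!\,(m-k)!}e^{(m-2k)a}\ge\frac{(\kappa+1)_m}{m!}e^{ma}\ge e^{ma}.$$
For $d=1$ and $m\ge1$, the left side is $2\cosh ma\ge e^{ma}$. Hence
$$\lambda_m(F)\le e^{-ma}F(\cosh a).$$
Apply this to $x^n$, to $e^{t(x-1)}$ and to $\Omega_D(t\sqrt{2-2x})$, using $\Omega_D(is)\le e^{s}$ for $s\ge0$. This proves (a).

Stirling's formula in (3) gives $M_+(m,n)\asymp n^{-d/2}R_n(m)$. Both gamma arguments in the denominator of (3) are of order $n$. Increasing $m$ or $n$ by one therefore changes $M_+$ by a factor bounded above and below. Exactly one term in each sum in (b) is nonzero, and (b) follows. ∎

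We write $\operatorname{arcosh}_+z=\operatorname{arcosh}\max(z,1)$.

**Lemma A.2.**

*(a) If $0<t\le\nu$, then $0<J_{\nu+1}(t)\le e^{-\operatorname{arcosh}(\nu/t)}J_\nu(t)$.*

*(b) Fix $\varepsilon,Z>0$. For all sufficiently large $t$, and all $\nu\ge0$ and integers $k\ge1$ with $\nu+k\le Zt$,*
$$J_\nu(t)^2\le C\exp\Big(2\varepsilon k+2\sum_{i=1}^k\operatorname{arcosh}_+\frac{\nu+i}t\Big)\big(J_{\nu+k}(t)^2+J_{\nu+k+1}(t)^2\big).$$

*Proof.* (a) The ratios $\rho_i=J_{\nu+i+1}(t)/J_{\nu+i}(t)$, $i\ge0$, are positive and tend to zero. Put $\rho=e^{-\operatorname{arcosh}(\nu/t)}$, so that $\rho+1/\rho=2\nu/t$. If $\rho_{i+1}\le\rho$, then (7) gives
$$1/\rho_i=2(\nu+i+1)/t-\rho_{i+1}\ge1/\rho.$$
Backward induction yields $\rho_0\le\rho$.

(b) The vectors $v_\alpha=(J_\alpha(t),J_{\alpha+1}(t))^\top$ satisfy
$$v_{\alpha-1}=A(\alpha/t)\,v_\alpha,\qquad A(z)=\begin{pmatrix}2z&-1\\1&0\end{pmatrix}.$$
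Up to sign, the entries of $A(z)^\ell$ are Chebyshev polynomials $U_j(z)$ with $j\le\ell$. For $z\ge0$ these satisfy $|U_j(z)|\le(j+1)e^{j\operatorname{arcosh}_+z}$. Thus $\|A(z)^\ell\|\le2(\ell+1)e^{\ell\operatorname{arcosh}_+z}$.

Choose $\ell\ge2$ with $2(\ell+1)<e^{\varepsilon\ell}$. By uniform continuity there is $\delta>0$ such that
$$\|A(z_1)\cdots A(z_\ell)\|\le\exp\Big(\varepsilon\ell+\sum_i\operatorname{arcosh}_+z_i\Big)$$
whenever $z_1,\dots,z_\ell\in[0,Z]$ lie within $\delta$ of each other. For $t\ge\ell/\delta$, split the product that carries $v_{\nu+k}$ to $v_\nu$ into blocks of length $\ell$. Fewer than $\ell$ factors remain, and they contribute a constant. ∎

Both counterexamples come from the next construction, which makes a single pair of monomials dominate on each of a sequence of long intervals of degrees.

**Lemma A.3.** *For $k\ge2$, let $n_k=2^{2^k}$ and let $L_k$ be integers with $n_k^{3/4}\le L_k\le0.9\,n_k$. Put $L_1=0$, $w_2=1$ and $w_{k+1}=w_kR_{n_k}(L_k)$. Then*
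$$f(x)=\sum_{k\ge2}w_kn_k^{d/2}\,(x^{n_k}+x^{n_k+1})$$
*defines a balanced $\psi\in\Psi_\infty$ with*
$$\lambda_m(\psi)\asymp w_kR_{n_k}(m),\qquad L_{k-1}\le m\le L_k.\tag{15}$$
*If the right side is written as $e^{-\chi(m)}$, then $\chi$ is continuous on $[0,\infty)$, convex on each $[L_{k-1},L_k]$, and*
$$\chi(L_k)=n_kH(L_k/n_k)+O(\sqrt{n_k}).\tag{16}$$

*Proof.* By (9), $w_{k+1}/w_k\le\exp(-\sqrt{n_k}/2)$. Since $n_{k+1}=n_k^2$, the coefficients of $f$ are summable.

Let $T_j(m)$ be the contribution of the $j$th summand to $\lambda_m(\psi)$. By Lemma A.1(b), $T_j(m)\asymp w_jR_{n_j}(m)$ for $m\le0.99\,n_j$, a range that includes $L_j+1$. Fix $m\in[L_{k-1},L_k]$. We bound the contributions with $j\ne k$.

- Those with $j>k$ total at most $Cw_{k+1}\le Cw_kR_{n_k}(m)$.
- Those with $j\le k-2$ vanish, because $n_j+1<L_{k-1}$.
- The term $j=k-1$, if present, is at most $Cw_k$, because $T_j(m+2)\le T_j(m)$. It vanishes unless $m\le n_{k-1}+1$, and in that case $R_{n_k}(m)\ge e^{-4}$.

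This proves (15). The slopes of $\chi$ lie in $[0,\operatorname{artanh}0.9]$, so $\psi$ is balanced. Finally, $0\le-\log w_k\le\sum_{j<k}n_j\le2\sqrt{n_k}$, which gives (16). ∎

## Appendix B. Results Associated to the Classes $\Phi_D$

### Theorem 4.1, Statement 1

*Proof.* Choose $u\in(3/4,\sqrt3/2)$ such that $q=Q(u)$ is smaller than the lower limit in (13). Then $q>1/2$ and $q^m=o(\lambda_m(\psi))$.

*Step 1: low degrees.* We show that for some $n_0\ge1$,
$$\lambda_m(\phi_n)\asymp M_+(m,n),\qquad n\ge n_0,\quad m\le un.\tag{17}$$
By (11),
$$|\lambda_m(\phi_n)-M_+(m,n)|\le\int_n^\infty|g_n(s)|\,E_D(m,s/\sqrt2)\,ds.\tag{18}$$
Define $a$ and $y$ by $\tanh a=m/n$ and $y=\sqrt2\sinh(a/2)$, so that $\cosh a=1+y^2$. Since $u<\sqrt3/2$, we have $y\le y_0<1$, with $y_0$ depending only on $u$.

For $s\ge n$, define $a_s\in[0,a]$ by $s\sinh(a_s/2)=n\sinh(a/2)$. Then $da_s/d\log s=-2\tanh(a_s/2)$, so
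$$a_s\ge a-2\tanh(a/2)\log(s/n).$$
Moreover,
$$2m\tanh(a/2)=\frac{2y^2}{1+y^2}\,n\le\vartheta n,\qquad\text{where }\vartheta=\frac{2y_0^2}{1+y_0^2}<1.$$
Lemma A.1(a), applied with $a_s$, now gives
$$E_D(m,s/\sqrt2)\le e^{ny-ma_s}\le e^{ny-ma}(s/n)^{\vartheta n}.$$
By (10) and (12), for large $n$ the right side of (18) is at most
$$Cn^{(D-1)/2}\Big(\frac{2e^{y-1}}{1+y^2}\Big)^nR_n(m).$$
The expression in parentheses has logarithmic derivative $(1-y)^2/(1+y^2)$ and equals $1$ at $y=1$. On $[0,y_0]$ it is therefore bounded by a constant less than $1$. Since $M_+(m,n)\asymp n^{-d/2}R_n(m)$, this proves (17).

*Step 2: high degrees.* By (6), $\lambda_m(\phi_n)$ is the integral of $E(m,t)$ against a positive measure on $0<t\le n/\sqrt2$. If $m\ge3n/4$, then for these $t$,
$$\frac{m+\kappa}t\ge\frac{3\sqrt2}4=\cosh\big(\tfrac12\log2\big).$$
Lemma A.2(a) gives
$$\lambda_{m+1}(\phi_n)\le\tfrac12\lambda_m(\phi_n),\qquad m\ge3n/4.\tag{19}$$
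Enlarge $n_0$ so that $m_0=\lfloor un\rfloor\ge3n/4$ for $n\ge n_0$. By (17), $\lambda_{m_0}(\phi_n)\le CR_n(un)\le Cq^{m_0}$. As $q>1/2$, (19) yields
$$\lambda_m(\phi_n)\le Cq^m,\qquad m>un.\tag{20}$$
For the finitely many $n<n_0$, (20) follows from (19) alone.

*Step 3: summation.* For $m\ge n_0$, put $S_m=\sum_{n\ge m/u}b_nM_+(m,n)$. By (17) and (20),
$$cS_m\le\lambda_m(\mathcal T_D\psi)\le CS_m+Cq^m.$$
By (4), Lemma A.1 and balance,
$$\lambda_m(\psi)\le2S_m+Cq^m,\qquad S_m\le C\big(\lambda_m(\psi)+\lambda_{m+1}(\psi)\big)\le C\lambda_m(\psi).$$
Since $q^m=o(\lambda_m(\psi))$, we obtain $\lambda_m(\mathcal T_D\psi)\asymp S_m\asymp\lambda_m(\psi)$ for large $m$.

Bessel functions have isolated zeros, so $\lambda_m(\phi_n)>0$ for all $m$ and all $n\ge1$. Both kernels thus have positive coefficients, and the comparison extends to every $m$. ∎

### Theorem 4.1, Statement 2

*Proof.* A uniform unit vector in $\mathbb R^{d+3}$ projects to a uniform point of the unit ball of $\mathbb R^{d+1}$. With $\nu=m+\kappa$, formulas (5) and (6) therefore give
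$$E_{d+3}(m,t)=c_d\,t^{-d-1}\Lambda_\nu(t),\qquad\Lambda_\nu(t)=\int_0^tsJ_\nu(s)^2\,ds.$$
By (7), with all functions evaluated at $t$,
$$\Lambda_{\nu+i}=\frac{t^2}2\big(J_\nu^2+J_{\nu+1}^2\big)-(\nu+i)\,tJ_\nu J_{\nu+1},\qquad i=0,1.$$
Take $m$ so large that $j_\nu>\nu+2$.

If $t\ge\nu+2$, both $\Lambda_\nu$ and $\Lambda_{\nu+1}$ are at least $t|J_\nu J_{\nu+1}|=|\Lambda_\nu-\Lambda_{\nu+1}|$. Their ratio then lies in $[1/2,2]$.

If $0<t<\nu+2$, the functions $J_\nu,J_{\nu+1},J_{\nu+2}$ are positive on $(0,t]$. Hence $\Lambda_{\nu+1}(t)\le\Lambda_\nu(t)$. The recurrence also gives $J_\nu(s)\le2(\nu+1)J_{\nu+1}(s)/s$, so $E(m,s)\le CE(m+1,s)$ for $m/4\le s\le t$. For $s<m/4$, Lemma A.1(a) with $a=1$ gives $E(m,s)\le2^{-m}$.

Integrating through (6) and (2), we find for large $m$ that
$$\lambda_{m+1}(\phi)\le2\lambda_m(\phi),\qquad\lambda_m(\phi)\le C\lambda_{m+1}(\phi)+\phi(0)2^{-m}.$$
The last term is negligible, because $\lambda_m(\phi)\asymp\lambda_m(\psi)$ and $q_*>1/2$. So $\lambda_{m+1}(\psi)\asymp\lambda_m(\psi)$ for large $m$. All coefficients are positive, by (13) and $\lambda_m(\psi)\ge\lambda_{m+2}(\psi)$. Thus $\psi$ is balanced. ∎

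### Theorem 4.1, Statement 3

**Lemma B.1.** *Let $\sqrt3/2<v\le0.9$ and $B>1$. For all sufficiently large $n$, no $\phi\in\Phi_{d+1}$ satisfies*
$$B^{-1}\le\lambda_m(\phi)/R_n(m)\le B\qquad\text{for all integers } m\in[n/2,vn].$$

*Proof.* With $u=\tanh a$ and $y=\sqrt2\sinh(a/2)$, the function (14) equals $\sqrt2\,y/(1+y^2)$. It is at most $1/\sqrt2$, and it decreases strictly for $u\ge\sqrt3/2$.

Choose $\sqrt3/2=u_1<u_2<u_3<v$, and put $\tau_2=\tau(u_2)$ and $m_i=\lfloor u_in\rfloor$. The function
$$\Delta(u)=\operatorname{artanh}u-2\operatorname{arcosh}\frac u{\tau_2}=2\operatorname{arcosh}\frac u{\tau(u)}-2\operatorname{arcosh}\frac u{\tau_2}$$
is negative on $[u_1,u_2)$ and positive on $(u_2,u_3]$. Below we replace sums of a bounded monotone function by integrals, at a cost of $O(1)$.

If $t\le\tau_2n$, Lemma A.2(a) gives
$$\frac{E(m_2,t)}{R_n(m_2)}\le C\exp\Big(n\int_{u_1}^{u_2}\Delta(u)\,du\Big)\frac{E(m_1,t)}{R_n(m_1)}.$$
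If $t\ge\tau_2n$, Lemma A.2(b) with $Z=1/\tau_2$ and the monotonicity of $\operatorname{arcosh}_+$ give
$$\frac{E(m_2,t)}{R_n(m_2)}\le C\exp\Big(2\varepsilon n-n\int_{u_2}^{u_3}\Delta(u)\,du\Big)\frac{E(m_3,t)+E(m_3+1,t)}{R_n(m_3)}.$$
Take $2\varepsilon<\int_{u_2}^{u_3}\Delta(u)\,du$ and integrate against the measure in (2). For large $n$ we obtain
$$\frac{\lambda_{m_2}(\phi)}{R_n(m_2)}\le Ce^{-cn}\left(\frac{\lambda_{m_1}(\phi)}{R_n(m_1)}+\frac{\lambda_{m_3}(\phi)+\lambda_{m_3+1}(\phi)}{R_n(m_3)}\right),$$
with constants independent of $\phi$. Since $R_n$ is decreasing, the assumed bounds would imply $B^{-1}\le3BCe^{-cn}$. This is false for large $n$. ∎

*Proof of Statement 3.* Choose $v_k\downarrow\sqrt3/2$ and $B_k\to\infty$ so slowly that Lemma B.1 applies to $(v_k,B_k,n_k)$ for all large $k$. Let $\psi$ be given by Lemma A.3 with $L_k=\lfloor v_kn_k\rfloor$.

By (16), $\chi(L_k)/L_k\to-\log q_*$. By convexity, $\chi(m)/m$ on $[L_{k-1},L_k]$ is at most the larger of its endpoint values. Thus $\liminf\lambda_m(\psi)^{1/m}=q_*$.

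If $N_\psi=N_\phi$ with $\phi\in\Phi_{d+1}$, then (15) shows that $\phi/w_k$ contradicts Lemma B.1 for large $k$. ∎

## Appendix C. Results Associated to Gaussian Mixtures

Put $W(m,t)=(1+t)^{-d/2}e^{-m^2/(2t)}$ for $t>0$, and $W(m,0)=0$.

**Lemma C.1.** *Let $\mu$ be a finite positive measure on $[0,\infty)$. Consider the sequences*
$$\int G(m,t)\,d\mu(t),\qquad\int W(m,t)\,d\mu(t),\qquad\int W(m+1,t)\,d\mu(t),$$
*and, when $\mu=\sum_nb_n\delta_n$ with $b_n$ as in (1), also $\lambda_m(\psi)+\lambda_{m+1}(\psi)$. If one of them is at least $\exp(-C_0m^{2/3})$ for large $m$, then all are comparable for large $m$.*

*Proof.* Fix $\delta>0$ with $1/(4\delta)>C_0$, and let $m$ be large. The integrand of the last sequence is $M(m,n)+M(m+1,n)$.

Suppose first that $t\ge\delta m^{4/3}$. From (5) and $I_\kappa(t)\sim e^t/\sqrt{2\pi t}$ we have $G(0,t)\asymp(1+t)^{-d/2}$. Summing (8) gives
$$\log\frac{G(0,t)}{G(m,t)}=\frac{m^2}{2t}+O\Big(\frac mt+\frac{m^4}{t^3}\Big)=\frac{m^2}{2t}+O(1).$$
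Likewise $tH(m/t)=m^2/(2t)+O(1)$. With Lemma A.1(b), this shows that all four integrands are comparable to $W(m,t)$.

Suppose next that $t<\delta m^{4/3}$. Then all four integrands are at most $2\exp(-m^{2/3}/(4\delta))$. For $W$ this is immediate, and for $M$ it follows from (9) and Lemma A.1(a). For $G$, use Lemma A.1(a) with $a=m^{-1/3}/(2\delta)\le1$ and $\cosh a-1\le a^2$.

Any two of the sequences, say $X_m$ and $X_m'$, therefore satisfy
$$X_m\le CX_m'+C\exp\big(-m^{2/3}/(4\delta)\big).$$
The error is of smaller order than the sequence that obeys the assumed lower bound. Every other sequence is consequently comparable to that one. ∎

In particular, every moderate member of $\Phi_\infty$ is balanced.

### Theorem 4.2, Statement 1

*Proof.* As $\psi$ is nonconstant, all coefficients of $\mathcal G\psi$ are positive. If $\psi$ is balanced and moderate, Lemma C.1 gives
$$\lambda_m(\mathcal G\psi)\asymp\lambda_m(\psi)+\lambda_{m+1}(\psi)\asymp\lambda_m(\psi).$$

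For the converse, we first show that
$$M(m,n)\le Ce^{-m^4/(24n^3)}G(m,n),\qquad1\le m\le n.\tag{21}$$
By (8) and $\operatorname{arsinh}z\le z$, we have $G(m,n)\ge cn^{-d/2}e^{-m^2/(2n)}$ in this range. Also,
$$M(m,n)\le Cn^{-d/2}e^{m^4/(24n^3)}R_n(m).$$
For $m\le n/2$ this follows from Lemma A.1(b). For $m>n/2$ it follows from Lemma A.1(a), because $n^{d/2}\le Ce^{n/384}$. The lower bound in (9) now gives (21).

Suppose that $\lambda_m(\mathcal G\psi)\asymp\lambda_m(\psi)$. By (21), for a sufficiently small fixed $\delta>0$ and all $m\ge1$,
$$\sum_{n<\delta m^{4/3}}b_nM(m,n)\le Ce^{-1/(24\delta^3)}\lambda_m(\mathcal G\psi)\le\tfrac12\lambda_m(\psi).$$
At least half of $\lambda_m(\psi)$ thus comes from $n\ge\delta m^{4/3}$.

Let $m$ be large, and let $m'\in[m,3m]$ have the parity of $m$. For these $n$, Lemma A.1(b) and (9) give
$$M(m',n)\ge cR_n(m')M(m,n)\ge ce^{-9m^{2/3}/\delta}M(m,n).$$
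Hence $\lambda_{m'}(\psi)\ge e^{-Cm^{2/3}}\lambda_m(\psi)$.

Every large $m'$ admits such an $m$ in $[m'/3,m'/2]$. We iterate down to a bounded degree, where the coefficients are positive. The exponents are dominated by a geometric series, so $\lambda_{m'}(\psi)\ge\exp(-C(m')^{2/3})$. Thus $\psi$ and $\mathcal G\psi$ are moderate. By Lemma C.1, $\mathcal G\psi$ is balanced, and so is $\psi$. ∎

### Theorem 4.2, Statement 2

*Proof.* Let $p,n$ be positive integers with $3p\le0.9\,n$. We claim that every $\phi\in\Phi_\infty$ satisfies
$$\frac{\lambda_{2p}(\phi)}{R_n(2p)}\le Ce^{-cp^4/n^3}\left(\frac{\lambda_p(\phi)}{R_n(p)}+\frac{\lambda_{3p}(\phi)}{R_n(3p)}\right).\tag{22}$$
Put $t_0=\sqrt{n^2-4p^2}$, and for $p\le s\le3p$ define
$$\Delta(s)=\operatorname{artanh}\frac sn-\operatorname{arsinh}\frac s{t_0}=\operatorname{arsinh}\frac s{\sqrt{n^2-s^2}}-\operatorname{arsinh}\frac s{\sqrt{n^2-4p^2}}.$$
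The arguments of $\operatorname{arsinh}$ are bounded. By the mean value theorem, $\Delta(s)$ has the sign of $s-2p$, and $|\Delta(s)|\ge cp^2|s-2p|/n^3$.

We now sum (8). Replacing the sums by integrals costs $O(p/t_0)=O(1)$, and we obtain
$$\frac{G(2p,t)}{R_n(2p)}\le C\exp\Big(\int_p^{2p}\Delta(s)\,ds\Big)\frac{G(p,t)}{R_n(p)}\qquad\text{for }t\le t_0,$$
$$\frac{G(2p,t)}{R_n(2p)}\le C\exp\Big(-\int_{2p}^{3p}\Delta(s)\,ds\Big)\frac{G(3p,t)}{R_n(3p)}\qquad\text{for }t\ge t_0.$$
Both exponents are at most $-cp^4/n^3$. Integration in $t$ proves (22).

Choose nondecreasing positive integers $A_k\to\infty$ with $A_k\le k$ and, for large $k$,
$$A_k^2\le\inf\{\omega_m:m\ge n_{k-1}^{3/4}\}.$$
Put $p_k=A_kn_k^{3/4}$. Apply Lemma A.3 with $L_k=3p_k$ for large $k$, and with $L_k=n_k^{3/4}$ for the finitely many others.

By (9) and (16), $\chi(L_k)\le CA_k^{4/3}L_k^{2/3}$. Since $\chi$ is convex on $[L_{k-1},L_k]$ and $m^{2/3}$ is concave, $\chi(m)\le CA_k^{4/3}m^{2/3}$ throughout that interval. Hence $\lambda_m(\psi)\ge\exp(-\omega_mm^{2/3})$ for large $m$.

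For large $k$, the degrees $p_k,2p_k,3p_k$ lie in $[L_{k-1},L_k]$. If $N_\psi=N_\phi$ with $\phi\in\Phi_\infty$, then (15) and (22) give $1\le Ce^{-cA_k^4}$. This contradicts $A_k\to\infty$. ∎

### Theorem 4.3

*Proof.* Statement 1 implies Statement 2 by Theorem 4.2.

Assume Statement 2. Since $e^{-tr^2/2}=e^{-t}e^{tx}$, the restriction of $\phi$ belongs to $\Psi_\infty$. It is balanced by Lemma C.1, which gives Statement 1. The same lemma gives Statement 3 with
$$h(s)=-\log\int_{(0,\infty)}(1+t)^{-d/2}e^{-s/(2t)}\,d\mu(t),$$
which is concave by Hölder's inequality.

Finally, assume Statement 3. Since $\lambda_m\to0$ and the sequence is moderate, $h$ is increasing and unbounded, with $h(s)=o(s)$. We approximate $e^{-h}$ by a sum of exponentials. The idea of using a sparse family of tangent lines goes back to Erdős and Kővári (1956); see also Abakumov and Doubtsov (2015).

Put $s_0=0$. Given $s_j$, let $\ell_j$ be the affine function of least slope such that $\ell_j(s_j)=h(s_j)+1$ and $\ell_j\ge h$ on $[s_j,\infty)$. Its slope is positive, and it touches $h$ at some $\sigma_j>s_j$. The function $\ell_j-h$ is convex and nonnegative on $[0,\infty)$, and tends to infinity. Let $s_{j+1}>\sigma_j$ be the point where it again equals $1$.

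Then $\ell_j-h\le1$ on $[s_j,s_{j+1}]$, and $\ell_j-h\ge1$ elsewhere. Also $h(s_{j+1})\ge h(s_j)+1$, so $s_j\to\infty$. The affine function $\ell_{j+1}-\ell_j$ is at least $1$ at $\sigma_j$ and at most $-1$ at $\sigma_{j+1}$. It is therefore at least $1$ on $[0,\sigma_j]$ and at most $-1$ on $[\sigma_{j+1},\infty)$. Consequently,
$$\ell_i(s)\ge h(s)+|i-j|-1\qquad\text{for all }i\text{ and all }s\in[s_j,s_{j+1}].$$
It follows that $\sum_ie^{-\ell_i(s)}\asymp e^{-h(s)}$ on $[0,\infty)$.

Write $e^{-\ell_i(s)}=c_ie^{-s/(2t_i)}$ and put $\mu=\sum_ic_i(1+t_i)^{d/2}\delta_{t_i}$. Then $\int W(m,t)\,d\mu(t)\asymp\lambda_m$. Since $(1+t)^{d/2}\asymp\sum_mN_{m,d}e^{-m^2/(2t)}$, the mass of $\mu$ is at most $C\sum_mN_{m,d}\lambda_m<\infty$. Lemma C.1 now gives Statement 2. ∎

## Appendix D. Results Associated to the Parametric Families

### Proposition 5.1

*Proof.* Apply Lemma C.1 separately to the even and odd parts of $f$. It shows that $N_\psi=W_2^{\nu+d/2}(\mathbb S^d)$ if and only if
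$$\int W(m,t)\,d\mu(t)\asymp m^{-d-2\nu}\qquad\text{for large }m\tag{23}$$
holds for both $\mu=\sum_{n\text{ even}}b_n\delta_n$ and $\mu=\sum_{n\text{ odd}}b_n\delta_n$. It remains to show that (23) is equivalent to $\mu[T,\infty)\asymp T^{-\nu}$ for $T\ge1$. This is a Tauberian statement of de Haan–Stadtmüller type (Bingham, Goldie and Teugels, 1987, §2.10), and we include a proof.

By monotonicity it suffices to consider $m=2^l$ and $T=4^l$. Put $\beta_j=4^{j\nu}\mu[4^j,4^{j+1})$ for $j\ge0$. Let $k_i^-$ and $k_i^+$ be $4^{-i\nu}$ times the minimum and the maximum of $z^{-d/2}e^{-1/(2z)}$ on $[4^i,4^{i+1}]$. Both sequences are positive and summable over $i\in\mathbb Z$. We have
$$c\sum_jk^-_{j-l}\beta_j\le m^{d+2\nu}\int W(m,t)\,d\mu(t)\le C\sum_jk^+_{j-l}\beta_j,\qquad T^\nu\mu[T,\infty)=\sum_{j\ge l}4^{-(j-l)\nu}\beta_j.$$
The upper bound in either condition is thus equivalent to boundedness of $(\beta_j)$. Given boundedness, the terms with $|j-l|$ large contribute uniformly little. The lower bound in either condition is then equivalent to the existence of $J$ such that all sums of $J$ consecutive $\beta_j$ are bounded away from zero. ∎

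### Proposition 5.2

*Proof.* Put $N=m^{2/(1+\gamma)}$, so that $m^2/N=N^\gamma$ and $m/N\to0$. A single term of (4), with $|n-N|\le1$ and $n-m$ even, gives $\lambda_m(\psi)\ge e^{-CN^\gamma}$ by Lemma A.1(b). For the upper bound, use $M(m,n)\le e^{-N^\gamma/2}$ when $n\le N$, together with $\sum_{n>N}b_n\le Ce^{-N^\gamma/2}$. This proves the decay estimate.

The terms of (4) with $n<2m$ total at most $CQ(1/2)^m=o(\lambda_m(\psi))$. For $n\ge2m$ and large $m$, Lemma A.1(b) and $b_{n+1}\asymp b_n$ give
$$b_nM(m,n)\le Cb_{n+1}M(m\pm1,n+1).$$
Hence $\lambda_m(\psi)\le C\lambda_{m\pm1}(\psi)$, and $\psi$ is balanced.

Statements 2 and 3 follow from Theorems 4.1 and 4.2, because $2\gamma/(1+\gamma)$ is less than $1$, and is at most $2/3$ exactly when $\gamma\le1/2$. ∎
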